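\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nk}[1]{\|#1\|_{\K}}

\title{When Does Linear Probing Imply Novel Class Discovery?\\ One Known Class Suffices in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Novel Class Discovery (NCD) asks a learner to cluster data from new classes with the help of labeled data from other classes. The spectral theory of NCD measures success by linear probing, which needs the very labels that are missing. We show when probing can be turned into discovery. Suppose that all classes are translates of one unknown distribution on $\R^d$, which may be multimodal, discrete or without moments. Given samples from a \emph{single} known class, a polynomial-time algorithm tells apart every pair of the $k$ novel classes that some linear probe separates with a polylogarithmic margin. It is told neither the probes nor a metric. Earlier polynomial-time guarantees at such margins restrict the whole distribution, for example to be Gaussian or to satisfy a Poincar\'e inequality. The algorithm stacks spectral contrastive layers on a signed augmentation graph generated by the known class. We also prove that this help is of high order: a learner that knows the unlabeled distribution and the first $\Omega(\log k/\log\log k)$ moments of the known class can be forced to err on almost half of the data.
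\end{abstract}

\section{Introduction}

A model deployed in the open world meets classes for which nobody has supplied labels. Novel Class Discovery (NCD) \citep{hsu,han} is the task of grouping such data, using labeled examples of different, known classes. The known classes matter because unlabeled data can often be grouped in several ways, for instance by color or by shape.

\citet{sun} asked when and how known classes help. They represent the data by the top eigenvectors of an augmentation graph, and they bound the error of the best linear classifier for the novel classes in that representation. Such a bound says that a good probe \emph{exists}. Fitting the probe takes labels of the novel classes, which an NCD learner does not have. Clustering the features is no substitute, because the variation inside a class can be larger than the variation between classes and can have clusters of its own. This leads to our question:
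\begin{center}
\textit{\textbf{Can a known class replace the labels that a linear probe needs?}}
\end{center}

We give a positive answer when the classes share their variation. In our model a sample is a class center plus a nuisance vector, and the nuisance has the same unknown distribution in every class. We assume nothing about this distribution beyond the success of the probes.

The known class plays the role of a data augmentation. Adding differences of known samples to an unlabeled sample produces a random walk. We put signed edges between the steps of this walk so that the nuisance cancels exactly (Section~\ref{sec:graph}). Repeated spectral factorization of the resulting graph gives features that are small on the nuisance and large on differences of class centers (Section~\ref{sec:layers}). A second use of the known class turns these features into a reliable test on individual samples, and the test yields the probes (Section~\ref{sec:clusters}).

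Our \textbf{main contributions} are:
\begin{enumerate}
\item We prove that one known class suffices to discover $k$ novel classes in polynomial time whenever linear probes separate them with a polylogarithmic margin (Theorem~\ref{th:main}). For balanced classes and constant error, the margin is $O(\log^2(dk))$. The number of classes is found as well.
\item We give a spectral method whose analysis uses no Euclidean geometry and no concentration of polynomials. As a special case, it clusters mixtures of translates of a Poincar\'e distribution without the upper bound on distances that \citet{liuli} require.
\item We show that no method can achieve this from low-order statistics of the known class, even with unlimited unlabeled data and computation (Theorem~\ref{th:moments}).
\end{enumerate}

\section{Related Work}

\textbf{Novel class discovery.}
\citet{chi} show that NCD is solvable when known and novel classes share a separating transformation. \citet{sun} introduce the NCD Spectral Contrastive Loss (NSCL), building on \citet{haochen}, and relate the linear probing error to how well the known classes cover what the unlabeled data miss. \citet{sorl} analyze how labels perturb a $K$-means measure of a similar representation. These works study population objectives. We bound the clustering error, sample size and running time of an algorithm, in a more specific model of the data.

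\textbf{Learning separated mixtures.}
Sum-of-squares methods cluster Poincar\'e or subgaussian components at polylogarithmic Euclidean separation in quasi-polynomial time \citep{hl,kss,dhpt}. They need no samples of the noise. Without such samples, statistical query lower bounds hold even for Gaussians with a common bounded covariance \citep{dkpz}.

The closest work is that of \citet{liuli}. Given samples from a $1$-Poincar\'e distribution, they cluster mixtures of its translates in polynomial time at separation $\log^{1+c}k$, provided that the largest distance between centers is polynomial in the smallest. For spherical Gaussians they reach $\log^{1/2+c}k$, and \citet{dk} reach $O(\sqrt{\log k})$ when all distances are comparable. \citet{kklz} need no separation, but require a slowly decaying characteristic function. Our margin is larger than in these results. In exchange, the noise is constrained only along one unknown direction for each pair of classes.

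We borrow three ideas from \citet{liuli}: working with differences of samples, building high-degree features by alternately tensoring and projecting, and averaging the points that pass a same-class test. Their features approximate tensor powers of the centers, and the Poincar\'e inequality makes these concentrate. In our setting such features can be useless. The signed graph, the choice of features and the construction of the test are designed to overcome this.

\textbf{Removing noise with auxiliary samples.}
Contrastive methods subtract the covariance or cumulants of a background sample \citep{gezou,abid}. Adding noise and extrapolating back to zero noise is the idea of SIMEX \citep{simex}. Noisier2Noise \citep{moran} uses the exchangeability of the added and the original noise. Our graph combines the last two ideas with the symmetrization argument of \citet{minsky}.

\section{Setup}

\textbf{Data setup.}
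Samples are vectors in $\R^d$, such as the outputs of a fixed encoder. There are an unknown \emph{nuisance distribution} $\nu$ on $\R^d$ and unknown centers $\mu_0,\mu_1,\dots,\mu_k$. The learner draws independent samples from
\[
\mathcal P_l:\ \ x=\mu_0+z\quad\text{(known class)},
\qquad
\mathcal P_u:\ \ x=\mu_y+z\quad\text{(novel classes)}.
\]
Here $z\sim\nu$. The hidden label $y\in[k]$ is independent of $z$, and $\PP(y=i)\ge\pi$ for every $i$. The known center $\mu_0$ can be arbitrarily far from the others.

\textbf{Learning goal.}
The learner is given $\pi$ and $\varepsilon\in(0,1)$, but not $k$. It must output $h:\R^d\to\mathbb N$ with small \emph{clustering error}
\[
\mathcal E(h)=\min_{\iota}\PP\big(h(x)\ne\iota(y)\big),
\]
where $\iota:[k]\to\mathbb N$ ranges over injections. Throughout,
\[
t=\max\Big\{11,\Big\lceil\log_2\frac{d}{\pi\varepsilon}\Big\rceil\Big\},\qquad Q=2^t,\qquad n=2t+1 .
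\]
Thus $d$, $k$, $1/\pi$ and $1/\varepsilon$ are at most $Q$. \emph{Polynomial time} means $Q^{O(1)}$ samples, real arithmetic operations, and eigendecompositions and linear programs of size $Q^{O(1)}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

\section{Layerwise Spectral Learning for Novel Class Discovery}
\label{sec:method}

This section describes the algorithm. It uses two sample sizes $N$ and $N_0$, which are fixed powers of $Q$ chosen in Appendix~\ref{app:conv}.

\subsection{A Signed Augmentation Graph}
\label{sec:graph}

Let $\zeta$ be the difference of two known samples, and let $\eta_j$ be the law of a sum of $j$ independent copies of $\zeta$. The difference of two unlabeled samples has the form $a+\zeta_1$, where $a=\mu_y-\mu_{y'}$ is independent of $\zeta_1\sim\eta_1$. We call $a$ an \emph{offset}. There are at most $Q^2$ offsets, and each has probability at least $Q^{-2}$.

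A \emph{walk} starts at such a difference and adds fresh copies of $\zeta$:
\[
X_j=a+\zeta_1+\dots+\zeta_j,\qquad j=1,\dots,n .
\]
The learner sees $X_1,\dots,X_n$ and wants to reach $X_0=a$. Let $\omega_1,\dots,\omega_{t+1}$ and $\omega'_{t+1},\dots,\omega'_n$ be the Lagrange weights for which
\[
p(0)=\sum_{i=1}^{t+1}\omega_i\,p(i)=\sum_{j=t+1}^{n}\omega'_j\,p(j)
\]
for all univariate polynomials $p$ of degree at most $t$. Given a filter $g:\R^d\to[0,1]$, we join $X_i$ to $X_j$ by an edge of weight $\omega_i\omega'_j\,g(X_n)$, for $i\le t+1\le j$.

\begin{theorem}
\label{th:graph}
Let $\Phi$ be a vector of polynomials of degree at most $t$, with every $\Phi(X_j)$ square integrable. Then
\begin{equation}
\label{eq:gram}
G:=\sum_{i,j}\omega_i\omega'_j\,\E\big[g(X_n)\,\Phi(X_i)\Phi(X_j)^\top\big]=\E\big[g(X_n)\,\Phi(a)\Phi(a)^\top\big].
\end{equation}
If the entries of $\Phi$ are orthonormal under a distribution $\widehat\M$ and $f=F^\top\Phi$, then the spectral contrastive loss
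\[
-2\sum_{i,j}\omega_i\omega'_j\,\E\big[g(X_n)f(X_i)^\top f(X_j)\big]+\E_{v,v'\sim\widehat\M}\big[(f(v)^\top f(v'))^2\big]
\]
equals $\|G-FF^\top\|_{\mathrm F}^2-\|G\|_{\mathrm F}^2$.
\end{theorem}

\begin{proof}[Proof sketch]
After averaging over orderings of the increments, $\Phi(X_i)$ is a polynomial in $i$ with value $\Phi(a)$ at $i=0$. Reordering the first $t+1$ increments does not move the later steps, and reordering all of them does not move $X_n$. Details are in Appendix~\ref{app:graph}.
\end{proof}

\textbf{Interpretation of Theorem~\ref{th:graph}.}
On polynomial features, the signed graph behaves as if its positive pairs were drawn with knowledge of the novel labels and with the nuisance removed. Its rank is at most the number of offsets. The filter can be any function, so distant offsets can be discarded without losing this structure.

\subsection{Layerwise Spectral Contrastive Learning}
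\label{sec:layers}

\textbf{The probe norm.}
Draw $N_0$ vectors from each of $\eta_1,\dots,\eta_n$. Let $\K$ be the set of all $w$ with $|\ip wZ|\le1$ for every drawn vector $Z$. For a finite set $W\subset\K$, define
\[
\nk v=\sup_{w\in\K}\ip wv,
\qquad
|v|_W=\max\Big\{\frac{\nk v}{d},\ \max_{w\in W}|\ip wv|\Big\}.
\]
Both are seminorms with values in $[0,\infty]$, computable by linear programming.

Every good probe lies in $\K$ after rescaling. However, one cannot cluster by thresholding $\nk{x-x'}$. The maximizing $w$ overfits the nuisance of the pair, which can inflate the value by a power of $d$. The algorithm therefore builds a short list $W$ of probes that work on fresh samples.

\textbf{Routine \textsc{Amplify}$(W,\Nul)$.}
The input $\Nul$ is a distribution that can be sampled, on which the output features should be small. Put $\Lambda=2^{22}$ and $g(v)=\ind\{|v|_W\le3\}$, and write $[u]_\tau=u\,\ind\{\|u\|\le\tau\}$.
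\begin{enumerate}
\item Define a distribution $\M$ as follows. With probability $1/2$, output $\Lambda v$ for $v\sim\Nul$. Otherwise output a uniformly chosen step $X_j$ of a walk, replaced by $0$ if $|X_j|_W>5$. Let $\widehat\M$ be the empirical distribution of $N$ draws from $\M$.
\item Set $\phi_0=1$. For $\ell=1,\dots,t$:
\begin{enumerate}[(a)]
\item \emph{Multiply and whiten.} Let $\Phi_\ell$ be a list of linear combinations of the entries of $\phi_{\ell-1}(v)\otimes v$ that forms an orthonormal basis of their span in $L^2(\widehat\M)$.
\item \emph{Estimate the graph.} Let $\widehat G_\ell$ be the symmetric part of the average of $g(X_n)VV'^\top$ over $N$ fresh walks, where
\[
V=\sum_{i=1}^{t+1}\omega_i[\Phi_\ell(X_i)]_{\tau},\qquad
V'=\sum_{j=t+1}^{n}\omega'_j[\Phi_\ell(X_j)]_{\tau'},\qquad
\tau=Q^{67},\quad\tau'=Q^{35}.
\]
\item \emph{Factorize.} Set $\phi_\ell=U_\ell^\top\Phi_\ell$. The columns of $U_\ell$ are orthonormal eigenvectors for the $Q^2$ largest eigenvalues of $\widehat G_\ell$, or for all of them if there are fewer.
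\end{enumerate}
\item Return $\psi(v)=Q^{-12}\phi_t(\Lambda v)$, which is homogeneous of degree $t$.
\end{enumerate}

\subsection{From Features to Clusters}
\label{sec:clusters}

The features $\psi$ will be large at an offset $a$, but they may still vanish at a sample $a+\zeta$. The next routine looks for nuisance values that cause this and uses them as augmentations.

\textbf{Routine \textsc{BuildTest}$(W)$.}
We construct randomized tests $T_n,\dots,T_1$ that accept or reject a vector. The test $T_n$ always accepts. For $j=n-1,\dots,1$:
\begin{enumerate}
\item Define a distribution $\sigma_j$ of \emph{shifts}. Draw a difference $D$ of two unlabeled samples. Independently for $i=1,\dots,t$, draw $2^{n-j}$ vectors $Z\sim\eta_j$, and let $Z_i$ be the first for which $T_{j+1}$ accepts $D+Z$. Put $Z_i=0$ if there is none. Output $\sum_{i\in S}Z_i$ for a uniformly random $S\subseteq[t]$.
\item Let $\psi_j=\textsc{Amplify}(W,\eta_j*\sigma_j)$. Then draw and store $Q^{10}$ shifts from $\sigma_j$.
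\item The test $T_j$ accepts $v$ if $\|\psi_j(v+s)\|\le1$ for every stored shift $s$, and $T_{j+1}$ accepts $v+\zeta$ in each of three independent runs with fresh $\zeta\sim\eta_1$.
\end{enumerate}
Return $T_1$.

\textbf{Routine \textsc{Refine}$(W)$.}
Let $T=\textsc{BuildTest}(W)$ and draw $Q^2$ \emph{anchors} from $\mathcal P_u$. For each anchor $x$, draw $N$ fresh pairs $(x',x'')\sim\mathcal P_u\times\mathcal P_l$. Keep a pair if $|x-x'|_W\le1$ and $T$ accepts $x-x'$. If some pair is kept, record the average $\hat\mu$ of $x'-x''$ over the kept pairs. For any two recorded averages with $\nk{\hat\mu-\hat\mu'}<\infty$, add to $W$ a vector $w\in\K$ that maximizes $\ip w{\hat\mu-\hat\mu'}$.

\textbf{The full algorithm.}
Start from $W=\emptyset$ and call \textsc{Refine} $t$ times. Then draw $Q^2$ reference points from $\mathcal P_u$, and join two of them if $|x-x'|_W\le1$. The connected components are the discovered classes. The classifier $h$ assigns a point to the component of the first reference point within $|\cdot|_W$-distance $1$, and arbitrarily if there is none.

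\section{Theoretical Analysis}

We first define what it means for a probe to succeed (Section~\ref{sec:margin}). We then show by example what the known class has to supply (Section~\ref{sec:toy}), and state the general result (Section~\ref{sec:main}).

\subsection{Theoretical Setup}
\label{sec:margin}

\textbf{Linear probing margin.}
We measure the gap between two classes along a probe in units of the width of a class along the same probe.

\begin{definition}
\label{def:margin}
Novel classes $i$ and $j$ have \emph{margin $\Delta$ with slack $\gamma$} if there are $w\in\R^d$ and $b\in\R$ such that
\[
\ip w{\mu_i-\mu_j}\ge\Delta
\qquad\text{and}\qquad
\PP_{z\sim\nu}\big(|\ip wz-b|>s\big)\le2e^{-s}+\gamma\quad\text{for all }s\ge0 .
\]
\end{definition}

The second condition holds, for example, if $\ip wz$ lies in an interval of length one with probability $1-\gamma$. Each pair has its own probe, which need not be aligned with $\mu_i-\mu_j$. The definition is invariant under invertible affine maps of the data.

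\subsection{An Illustrative Example}
\label{sec:toy}

\textbf{Data design.}
We adapt the color and shape example of \citet{sun}. Represent an object by the sum of a color vector and a shape vector, with all these vectors linearly independent. Let $\mathcal P_u$ be uniform on red and blue cubes and spheres. If the known class consists of gray cubes and gray spheres, then shape is the nuisance and the novel classes are the colors. If it consists of red and blue cylinders, then color is the nuisance and the novel classes are the shapes. In both cases linear probes have arbitrarily large margin, and only the known class determines the answer.

\textbf{Are simple statistics of the known class enough?}
In this example the covariance of the known class reveals the nuisance. With more colors and shapes, that is no longer so.

\begin{theorem}
\label{th:moments}
Let $r\ge3$ be odd and let $d\ge4r^2$ be a power of two. There are two instances in $\R^d$, each with $k$ equally likely novel classes for some $d\le k\le d^r$, such that:
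\begin{enumerate}[(a)]
\item they have the same $\mathcal P_u$, and their known classes have the same moments of degree at most $r$;
\item in both, every pair of novel classes has margin $\sqrt d/(4r)$ with slack $0$;
\item the clustering errors of any classifier on the two instances sum to at least $1-1/k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:toy}.

\textbf{Interpretation of Theorem~\ref{th:moments}.}
Take $r^8\le d\le2r^8$ and a constant $\varepsilon$. Then $r=\Omega(\log k/\log\log k)$, the margin is at least $r^3/4$, and $t^2=O(r^2\log^2r)$. For large $r$, Theorem~\ref{th:main} below therefore solves both instances. A method that sees the known class only through $r$ moments cannot tell them apart, and so errs on almost half of the data in one of them. This covers whitening by the within-class covariance. It also covers minimizing the population NSCL with affine augmentations over polynomial encoders of degree at most $r/2$.

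\subsection{Main Theory}
\label{sec:main}

\begin{theorem}[Main result]
\label{th:main}
There is an absolute constant $C$ with the following property. Call two novel classes \emph{separated} if they have margin $Ct^2$ with slack $Q^{-C}$. For every $\nu$ and all centers, the algorithm of Section~\ref{sec:method} uses $(d/\pi\varepsilon)^{O(1)}$ samples and time, and with probability at least $1-\varepsilon$ its output satisfies:
\begin{enumerate}[(a)]
\item For every novel class, two fresh samples $x,x'$ from it have $|x-x'|_W\le1$ with probability at least $1-\varepsilon$.
\item For every separated pair, fresh samples $x,x'$ from the two classes have $|x-x'|_W>5$ with probability at least $1-\varepsilon$.
\item If all pairs are separated, then exactly $k$ classes are discovered and $\mathcal E(h)\le\varepsilon$.
\end{enumerate}
\end{theorem}

\textbf{Interpretation of Theorem~\ref{th:main}.}
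The theorem gives a condition for \emph{when} a known class helps: it varies in the same way as the novel classes. It need not be close to them. The theorem also shows \emph{how}: the known class supplies augmentations that cancel the nuisance to order $t$. By Theorem~\ref{th:moments}, information of nearly this order is necessary.

Parts (a) and (b) hold pair by pair, so classes that are hard to separate do not prevent the discovery of the others. Some margin is needed even with labels. Two equally likely translates of the standard Laplace distribution at distance $\Delta$ have margin $\Delta$ and Bayes error $e^{-\Delta/2}/2$. Hence $Ct^2$ cannot be replaced by $o(t)$.

\textbf{Implications of Theorem~\ref{th:main}.}
Part (c) applies in each of the following situations.
\begin{itemize}
\item \emph{An unknown norm.} In some norm that the learner does not know, $\nu$ is supported on a ball of radius $1/2$ and the centers are $Ct^2$ apart. The Hahn--Banach theorem provides the probes.
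\item \emph{Subexponential nuisance.} We have $\PP(|\ip uz|>s)\le2e^{-s}$ for all unit vectors $u$, and the centers are $Ct^2$ apart in Euclidean distance. Up to a constant rescaling, this includes every centered $1$-Poincar\'e distribution. No upper bound on the distances is needed.
\end{itemize}

\textbf{Overview of the proof.}
Suppose that every offset that $W$ does not yet detect has probe norm at most $R$. We show that \textsc{Refine} halves $R$, until $R=O(t)$.

Consider an undetected offset $a$ with probe norm of order $R$, and its unknown best probe $w_a$. Multiplying a feature by $\ip{w_a}{v}$ multiplies its value at $a$ by $\Omega(R)$ and its $L^2(\widehat\M)$ norm by $O(R)$. The spectral step replaces this product by a feature with almost the same value at $a$ and no larger norm. Each layer therefore loses only a constant factor, and the scaling by $\Lambda$ outweighs the loss (Lemma~\ref{lem:amplify}).

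We control the final polynomial only at $a$ itself. However, a polynomial of degree $t$ that is large at $a$ is large at $a$ plus some nonempty subset sum of \emph{any} $t+1$ vectors. Applied to nuisance values on which the current test fails, this halves the failure probability (Lemma~\ref{lem:test}). The final test locates the centers accurately enough for linear programming to find new probes (Lemma~\ref{lem:refine}). The full proof is in Appendix~\ref{app:main}.

\section{Conclusion}

When classes share their variation, one known class turns the existence of good linear probes into an efficient algorithm for discovering the novel classes. The nuisance can be arbitrary away from the probes, and low-order statistics of the known class cannot give the same guarantee.

\textbf{Limitations.}
The classes must be translates of a common distribution. The constants and the degree of the polynomial running time are large and have not been optimized, so the algorithm is not proposed for practical use. We leave open whether margin $O(t)$ suffices in polynomial time, and whether the result extends to novel classes that each share their variation with a different known class.

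\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proof Details for Section~\ref{sec:method}}
\label{app:graph}

For vectors $v_1,v_2,\dots$ and an index set $S$, write $v_S=\sum_{i\in S}v_i$.

\begin{lemma}
\label{lem:extra}
Let $\Phi$ be a vector of polynomials of degree at most $t$, and fix $a,v_1,\dots,v_n\in\R^d$. Let $\bar\Phi_r(j)$ be the average of $\Phi(a+v_S)$ over the $j$-element subsets $S$ of $[r]$. Then
\begin{equation}
\label{eq:extra}
\sum_{i=1}^{t+1}\omega_i\bar\Phi_{t+1}(i)=\Phi(a)=\sum_{j=t+1}^n\omega'_j\bar\Phi_n(j),
\end{equation}
and
\begin{equation}
\label{eq:cube}
\|\Phi(a)\|\le2Q\max_{\emptyset\ne S\subseteq[t+1]}\|\Phi(a+v_S)\| .
\end{equation}
Moreover, $\sum_i|\omega_i|$ and $\sum_j|\omega'_j|$ are at most $Q^3$.
\end{lemma}

\begin{proof}
The map $S\mapsto\Phi(a+v_S)$ is a multilinear polynomial of degree at most $t$ in the indicator vector of $S$, with constant term $\Phi(a)$. A monomial of degree $e$ has average $\binom je/\binom re$ over the $j$-element subsets of $[r]$. So $\bar\Phi_r(j)$ is a polynomial in $j$ of degree at most $t$ with value $\Phi(a)$ at $0$. This proves \eqref{eq:extra}.

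We have $\omega_i=(-1)^{i-1}\binom{t+1}{i}$, so $\sum_i|\omega_i|\le2Q$, which gives \eqref{eq:cube}. Finally, $\omega'_j=\prod_{i\ne j}i/(i-j)$, where $i$ ranges over $t+1,\dots,n$. Hence
\[
\sum_j|\omega'_j|\le\frac{(2t+1)!}{(t+1)!}\sum_j\frac1{(j-t-1)!\,(n-j)!}=\binom{2t+1}{t}2^t\le Q^3. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:graph}]
The law of $(a,\zeta_1,\dots,\zeta_n)$ is invariant under permutations of the increments. Permuting the first $t+1$ increments fixes $X_{t+1},\dots,X_n$. Averaging over these permutations and using \eqref{eq:extra}, we may replace $\sum_i\omega_i\Phi(X_i)$ by $\Phi(a)$ inside the expectation. Permuting all increments fixes $a$ and $X_n$, so we may then replace $\sum_j\omega'_j\Phi(X_j)$ by $\Phi(a)$. This proves \eqref{eq:gram}. The two terms of the loss equal $-2\operatorname{tr}(F^\top GF)$ and $\|FF^\top\|_{\mathrm F}^2$, which proves the second claim.
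\end{proof}

\section{Proof of Theorem~\ref{th:moments}}
\label{app:toy}

Index the coordinates by the field $\mathbb F_d$, and let $\chi(u)=(-1)^{\operatorname{Tr}u}$. Weil's bound \citep[Theorem~5.38]{ln} states that $|\sum_{u}\chi(p(u))|\le(e-1)\sqrt d$ for every $p\in\mathbb F_d[u]$ of odd degree $e$. Define the colors and the shapes by
\[
\mathcal A=\big\{(\chi(p(u)))_u:\deg p<r\big\},
\qquad
\mathcal B=\big\{(\chi(u^r+p(u)))_u:\deg p<r\big\}.
\]
Under coordinatewise multiplication, $\mathcal A$ is a group and $\mathcal B$ is a coset of it. Their common size $k$ satisfies $d\le k\le d^r$. In the first instance, the novel centers are the elements of $\mathcal A$ and $\nu$ is uniform on $\mathcal B$. In the second, the roles are exchanged. In both, $\mu_0=0$.

(a) In both instances $\mathcal P_u$ is the law of $a+b$, with $(a,b)$ uniform on $\mathcal A\times\mathcal B$. A uniform polynomial of degree less than $r$ takes independent uniform values at any $r$ points. So any $r$ coordinates of a uniform element of $\mathcal A$, or of $\mathcal B$, are independent uniform signs. The moments of degree at most $r$ therefore agree.

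(b) Weil's bound gives $|\ip ab|\le r\sqrt d$ for $a\in\mathcal A$ and $b\in\mathcal B$. Since $\chi(cu^{2e})=\chi(c^{1/2}u^e)$, every element of $\mathcal A$ comes from a polynomial that is constant or has odd degree less than $r$. The product of distinct $a,a'\in\mathcal A$ is an element of $\mathcal A$ other than the all-ones vector. Hence $\ip a{a'}\le r\sqrt d\le d/2$. The probe $w=(a-a')/(4r\sqrt d)$ thus satisfies $|\ip wb|\le1/2$ on $\mathcal B$ and $\ip w{a-a'}\ge\sqrt d/(4r)$. The same argument applies to distinct $b,b'\in\mathcal B$, whose product also lies in $\mathcal A$.

(c) Let $\iota_1,\iota_2$ be the optimal injections for $h$ in the two instances. A pair $(a,b)$ is classified correctly in both only if $\iota_1(a)=\iota_2(b)$. This holds for at most $k$ of the $k^2$ pairs. \qed

\section{Proof of the Main Theorem}
\label{app:main}

\subsection{Conventions and the Probe Norm}
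\label{app:conv}

We use Hoeffding's inequality and two standard facts.
\begin{description}
\item[(F1)] If a family of sets has VC dimension $m$, then $\operatorname{poly}(m,1/\xi,\log(1/\delta))$ samples estimate the probabilities of all its members within $\xi$, with probability at least $1-\delta$ \citep{vc}.
\item[(F2)] Suppose that for each $v$, $P(c,v)$ is a polynomial of degree at most $e$ in the parameter $c\in\R^m$. Then the sets $\{v:P(c,v)>0\}$ have VC dimension $O(m\log(e+1))$ \citep{gj}.
\end{description}
In particular, the sets $\{v:|\ip wv|>1\}$ have VC dimension $O(d)$.

The constants are chosen in the following order. First, $N$ is a power of $Q$ such that each use below of (F1) or Hoeffding's inequality on a sample of size $N$ fails with probability at most $Q^{-8}$. This is possible because the accuracies, ranges and dimensions involved are bounded by fixed powers of $Q$ that do not depend on $N$. Next we put
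\[
\theta=Q^{-134}/N .
\]
Then $N_0$ is chosen in Lemma~\ref{lem:norm}, and $C$ is chosen last. We often use $Q\ge2^{11}$ to absorb constants and factors of $t$. Let $R_*=\Lambda(t+1)$.

\begin{lemma}
\label{lem:norm}
For a suitable $N_0=Q^{O(1)}$ and a large enough $C$, the following hold with probability at least $1-2Q^{-2}$.
\begin{enumerate}[(a)]
\item $\eta_j(|\ip wZ|>1)\le\theta Q^{-6}$ for all $w\in\K$ and $j\le n$.
\item $\eta_j(\nk Z>d)\le d\,\theta Q^{-6}$ for all $j\le n$.
\item $\nk{\mu_i-\mu_j}>R_*$ for every separated pair $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w\in\K$, the event in (a) has empirical frequency zero. So (F1) gives (a) with probability at least $1-Q^{-2}$, for a suitable $N_0$.

We deduce (b) from (a). Let $E$ be the span of the drawn vectors and let $r=\dim E$. The set $\K\cap E$ is compact and spans $E$. Choose $w_1,\dots,w_r$ in it to maximize the absolute determinant. By Cramer's rule, every element of $\K\cap E$ is a combination of these vectors with coefficients in $[-1,1]$. Also $\K=(\K\cap E)+E^\perp$. Therefore $\nk Z\le r$ whenever $Z\in E$ and $|\ip{w_i}Z|\le1$ for all $i$. Every multiple of a vector $u\in E^\perp$ lies in $\K$, so (a) gives $\eta_j(\ip uZ\ne0)\le\theta Q^{-6}$. A union bound over $w_1,\dots,w_r$ and a basis of $E^\perp$ proves (b).

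For (c), fix a probe $(w,b)$ for each separated pair, and put $\gamma=Q^{-C}$. We can realize $Y=|\ip wz-b|$ as a nonincreasing function of a uniform variable $U\in(0,1)$. Definition~\ref{def:margin} gives $Y\le\ln(2/(U-\gamma))$ when $U>\gamma$. Thus $\E[e^{Y/2}\ind\{U>\gamma\}]\le2\sqrt2<3$. For $Z\sim\eta_j$, the quantity $|\ip wZ|$ is at most a sum of $2j$ independent copies of $Y$. Hence
\[
\eta_j(|\ip wZ|>s)\le2n\gamma+9^ne^{-s/2}.
\]
Take $s=C't$ and a union bound over at most $Q^2$ probes and the $nN_0$ drawn vectors. For a large absolute constant $C'$ and all large $C$, every $w/(C't)$ lies in $\K$ with probability at least $1-Q^{-2}$. Then $\nk{\mu_i-\mu_j}\ge Ct/C'$, which exceeds $R_*$ for large $C$.
\end{proof}

From now on we fix a set $\K$ with these properties. For each offset $a$ with $\nk a<\infty$, fix $w_a\in\K$ with $\ip{w_a}a=\nk a$. It exists because $\K$ is a polyhedron.

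The next three lemmas analyze one call of \textsc{Refine}$(W)$, conditionally on everything before the call. Each call adds at most $Q^4$ vectors, so always $|W|\le tQ^4$. We assume that $R\ge R_*$ and that the following invariant holds:
\begin{equation}
\label{eq:inv}
\text{every offset $a$ with $|a|_W\le6$ has $\nk a\le R$.}
\end{equation}
We use three terms.
\begin{itemize}
\item An offset $a$ is \emph{near} if $|a|_W\le4$.
\item An offset $a$ is a \emph{target} if $|a|_W\le2$ and $\nk a\ge R/64$.
\item A vector $Z$ is \emph{tame} if $|Z|_W\le1$ and $|\ip{w_a}Z|\le1$ for all the vectors $w_a$.
\end{itemize}
Since $d+|W|+Q^2\le Q^6$, Lemma~\ref{lem:norm} gives
\begin{equation}
\label{eq:tame}
\eta_j(Z\text{ is not tame})\le\theta\qquad(j\le n).
\end{equation}

\subsection{Analysis of the Spectral Layers}

\begin{lemma}
\label{lem:amplify}
Suppose that a draw from $\Nul$ is a sum of at most $t+1$ tame vectors, except with probability $Q^3\theta$. With probability at least $1-Q^{-3}$, the output of \textsc{Amplify}$(W,\Nul)$ satisfies
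\[
\Nul(\|\psi\|>1)\le Q^{-20}
\qquad\text{and}\qquad
\|\psi(a)\|\ge Q^2\ \text{ for every target }a .
\]
\end{lemma}

\begin{proof}
Write $\widehat\E$ for expectation under $\widehat\M$.

\textbf{Step 1: the probes are bounded on $\widehat\M$.}
Except with probability $NQ^3\theta$, every point $v$ of $\widehat\M$ satisfies
\begin{equation}
\label{eq:bounded}
|\ip{w_a}v|\le2R\quad\text{for every target }a.
\end{equation}
Indeed, a point that comes from $\Nul$ gives at most $\Lambda(t+1)\le R$. A retained step $a'+Z$ of a walk, with $Z$ tame, has $|a'|_W\le6$. It gives at most $R+1$ by \eqref{eq:inv}.

\textbf{Step 2: tails of the features.}
Let $\mathcal C$ be the class of maps obtained from the constant $1$ by at most $t$ operations $\phi(v)\mapsto A(\phi(v)\otimes v)$, where each matrix $A$ has at most $Q^3$ rows. It contains every $\Phi_\ell$ and $\phi_\ell$, and it is closed under scaling. For $\Psi\in\mathcal C$ and fixed $v$, $\|\Psi(v)\|^2$ is a polynomial of degree at most $2t$ in at most $tQ^7$ matrix entries. Apply (F1) and (F2) at each depth with accuracy $Q^{-134}$, and apply Markov's inequality under $\widehat\M$. Simultaneously for all $\Psi\in\mathcal C$ with $\widehat\E\|\Psi\|^2\le Q^3$, we obtain
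\begin{equation}
\label{eq:tail}
\M(\|\Psi\|>s)\le2Q^3/s^2\qquad(0<s\le Q^{67}).
\end{equation}

Fix such a $\Psi$. For a random walk with offset $a$, let $H=\max_{\emptyset\ne S\subseteq[n]}\|\Psi(a+\zeta_S)\|$. The pair $(a,a+\zeta_S)$ has the law of $(a,X_{|S|})$. If $a$ is near and $\zeta_S$ is tame, then $|a+\zeta_S|_W\le5$, so this step is retained in the definition of $\M$. There are fewer than $2Q^2$ subsets $S$. Hence
\begin{equation}
\label{eq:H}
\PP(a\text{ is near},\ H>s)\le2Q^2\Big(2n\cdot\frac{2Q^3}{s^2}+\theta\Big)\le\frac{Q^6}{s^2}\qquad(0<s\le Q^{67}).
\end{equation}
Take $s=2Q^4$. Each offset has probability at least $Q^{-2}$, so each near offset has an outcome with $H\le2Q^4$. By \eqref{eq:cube},
\begin{equation}
\label{eq:atom}
\|\Psi(a)\|\le Q^6\quad\text{for every near offset }a.
\end{equation}
If $\Psi\in\mathcal C$ vanishes on the support of $\widehat\M$, then \eqref{eq:atom} applies to all its multiples. So it also vanishes at every near offset.

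\textbf{Step 3: the estimated graph has nearly low rank.}
Fix a layer $\ell$ and write $\Phi=\Phi_\ell$. It has at most $Q^2d\le Q^3$ orthonormal entries, so Step~2 applies with $\Psi=\Phi$. Put
\[
\tilde g=g(X_n)\,\ind\{a\text{ is near}\},
\qquad
G_\ell=\E[\tilde g\,\Phi(a)\Phi(a)^\top].
\]
We pass from $\E[g(X_n)VV'^\top]$ to $G_\ell$ by three replacements. We use \eqref{eq:atom} and the bounds $\|V\|\le Q^3\tau$ and $\|V'\|\le Q^3\tau'$.

First replace $g(X_n)$ by $\tilde g$. They differ only if $\zeta_{[n]}$ is not tame, so the error in operator norm is at most $\theta Q^6\tau\tau'\le Q^{-20}$.

Next average over permutations of the first $t+1$ increments. These fix $\tilde g$, $V'$ and $H$. When $H\le\tau$ no term of $V$ is truncated, and $V$ averages to $\Phi(a)$ by \eqref{eq:extra}. By \eqref{eq:H}, replacing $V$ by $\Phi(a)$ therefore costs at most
\[
2Q^3\tau\cdot Q^3\tau'\cdot Q^6/\tau^2=2Q^{-20}.
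\]

Finally average over all permutations, which fix $\tilde g$, $a$ and $H$. When $H\le\tau'$, the vector $V'$ averages to $\Phi(a)$. Replacing $V'$ by $\Phi(a)$ costs at most
\[
Q^6\cdot2Q^3\tau'\cdot Q^6/\tau'^2=2Q^{-20}.
\]

The walks used in this layer are fresh, so Hoeffding's inequality bounds the sampling error by $Q^{-20}$. Taking the symmetric part does not increase the total error. Hence $\|\widehat G_\ell-G_\ell\|\le Q^{-19}$.

The matrix $G_\ell$ is positive semidefinite and has rank at most $Q^2$. By Weyl's inequality, a unit vector $u$ orthogonal to the columns of $U_\ell$ satisfies $u^\top\widehat G_\ell u\le Q^{-19}$, and so $u^\top G_\ell u\le2Q^{-19}$. For a target $a$, we have $\tilde g=1$ whenever $\zeta_{[n]}$ is tame. Thus $G_\ell\succeq\frac12Q^{-2}\Phi(a)\Phi(a)^\top$, and $\ip u{\Phi(a)}^2\le4Q^{-17}\le Q^{-16}$. It follows that
\begin{equation}
\label{eq:loss}
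\|\phi_\ell(a)\|\ge\|\Phi_\ell(a)\|-Q^{-8}\quad\text{for every target }a.
\end{equation}

\textbf{Step 4: each layer loses a constant factor.}
Fix a target $a$. We prove by induction that $\|\phi_\ell(a)\|\ge2^{-8\ell}$. This is clear for $\ell=0$. For $\ell\ge1$, consider the polynomial
\[
p(v)=\frac{\ip{\phi_{\ell-1}(a)}{\phi_{\ell-1}(v)}}{\|\phi_{\ell-1}(a)\|}\,\ip{w_a}v .
\]
The entries of $\phi_{\ell-1}$ are orthonormal under $\widehat\M$, so \eqref{eq:bounded} gives $\widehat\E p^2\le4R^2$. Also $p(a)\ge2^{-8(\ell-1)}R/64$.

By the definition of $\Phi_\ell$, we can write $p=c^\top\Phi_\ell+p_0$, where $\|c\|\le2R$ and $p_0\in\mathcal C$ vanishes on the support of $\widehat\M$. Step~2 gives $p_0(a)=0$. Hence
\[
\|\Phi_\ell(a)\|\ge p(a)/(2R)\ge2\cdot2^{-8\ell}.
\]
Since $Q^{-8}\le2^{-8\ell}$, inequality \eqref{eq:loss} completes the induction.

\textbf{Step 5: conclusion.}
By homogeneity, $\|\psi(a)\|\ge Q^{-12}\Lambda^tQ^{-8}=Q^2$. By \eqref{eq:tail},
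\[
\Nul(\|\psi\|>1)\le2\M(\|\phi_t\|>Q^{12})\le4Q^{-21}\le Q^{-20}.
\]
The total failure probability is at most $NQ^3\theta+2tQ^{-8}\le Q^{-3}$.
\end{proof}

\subsection{Analysis of the Test}

\begin{lemma}
\label{lem:test}
With probability at least $1-3nQ^{-3}$, the test returned by \textsc{BuildTest}$(W)$ has the following properties, where $\zeta\sim\eta_1$. It rejects $\zeta$ with probability at most $Q^{-2}$. For every target $a$, it accepts $a+\zeta$ with probability at most $Q^{-2}$.
\end{lemma}

\begin{proof}
Let $f_j(v)$ be the probability that $T_j$ accepts $v$. Let $h_j(v)\in\{0,1\}$ indicate that $\|\psi_j(v+s)\|\le1$ for all stored shifts $s$. Then
\[
f_j(v)=h_j(v)\,\big(\E_\zeta f_{j+1}(v+\zeta)\big)^3 .
\]
A sample of $\eta_j*\sigma_j$ is a sum of at most $t+1$ vectors, selected from at most $1+tQ^2\le Q^3$ draws from $\eta_j$. So Lemma~\ref{lem:amplify} applies at each level, and we condition on its conclusion for $\psi_j$.

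\textbf{Pure nuisance is accepted.}
The expectation of $\eta_j(h_j=0)$ over the stored shifts is at most $Q^{10}Q^{-20}$. So $\eta_j(h_j=0)\le Q^{-7}$, except with probability $Q^{-3}$. The rejection probabilities $e_j=1-\E_{Z\sim\eta_j}f_j(Z)$ then satisfy $e_n=0$ and $e_j\le Q^{-7}+3e_{j+1}$. Since $3^n\le Q^4$, we get $e_1\le Q^{-2}$.

\textbf{Targets are rejected.}
We prove by downward induction that every target $a$ satisfies
\begin{equation}
\label{eq:half}
\E_{Z\sim\eta_j}f_j(a+Z)\le2^{j-n}.
\end{equation}
This is trivial for $j=n$, and for $j=1$ it is the claim of the lemma. Fix $j<n$ and a target $a$. Put $\beta=2^{j-n}$ and
\[
q(Z)=\E_\zeta f_{j+1}(a+\zeta+Z),
\qquad
\rho(Z)=\PP_{s\sim\sigma_j}\big(\|\psi_j(a+Z+s)\|>1\big).
\]
The induction hypothesis says that $\int q\,d\eta_j\le2\beta$. Let
\[
B=\{Z:\ q(Z)\ge1/2,\ \rho(Z)<Q^{-9}\},\qquad b=\eta_j(B).
\]
We claim that $b\le\beta/4$. Suppose otherwise.

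Consider the sampler for $\sigma_j$, conditioned on a value $D=a+\zeta$ of its first draw. Let $\rho_D$ be the corresponding conditional version of $\rho$, and put
\[
q_D(Z)=f_{j+1}(D+Z),\qquad
c_D=\beta+\int q_D\,d\eta_j,\qquad
b_D=\int_Bq_D\,d\eta_j .
\]
Each $Z_i$ is obtained from $1/\beta$ trials with success probability $e=\int q_D\,d\eta_j$. For $e>0$, the inequality $(1-e)^{1/\beta}\le1/(1+e/\beta)$ gives $(1-(1-e)^{1/\beta})/e\ge1/c_D$. So the law of $Z_i$ dominates the measure
\[
\lambda_D=\frac{q_D\ind_B}{c_D}\,\eta_j,
\]
which has total mass $b_D/c_D$. This is also true when $e=0$.

Since $\|\psi_j(a)\|\ge Q^2>2Q$, inequality \eqref{eq:cube} shows that for \emph{every} tuple $(Z_0,\dots,Z_t)$, some nonempty $S\subseteq\{0,\dots,t\}$ has $\|\psi_j(a+Z_S)\|>1$. The product measure $\lambda_D^{\otimes(t+1)}$ is symmetric. So the tuples for which some such $S$ contains $0$ have measure at least $(b_D/c_D)^{t+1}/(t+1)$. The sampler picks any given subset of $[t]$ with probability $2^{-t}$. Using $q_D\le1$, we obtain
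\[
\int_B\rho_D\,d\eta_j\ \ge\ c_D\int\rho_D\,d\lambda_D\ \ge\ \frac{2^{-t}}{t+1}\cdot\frac{b_D^{\,t+1}}{c_D^{\,t}} .
\]

Now average over $\zeta$. We have $\E b_D=\int_Bq\,d\eta_j\ge b/2$ and $\E c_D\le3\beta$. The function $(u,v)\mapsto u^{t+1}/v^t$ is convex for $u\ge0$ and $v>0$. Jensen's inequality and $b>\beta/4$ give
\[
\E\,\frac{b_D^{\,t+1}}{c_D^{\,t}}\ge\frac{(b/2)^{t+1}}{(3\beta)^t}\ge\frac b2\,24^{-t}.
\]
The first draw of the sampler has offset $a$ with probability at least $Q^{-2}$. Hence
\[
\int_B\rho\,d\eta_j\ge\frac{Q^{-2}\,48^{-t}}{2(t+1)}\,b>Q^{-9}b .
\]
This contradicts the definition of $B$ and proves the claim.

It remains to integrate $f_j(a+Z)=h_j(a+Z)\,q(Z)^3$ over three regions that cover $\R^d$.
\begin{itemize}
\item Where $q<1/2$ we have $q^3\le q/4$, so the contribution is at most $\beta/2$.
\item The set $B$ contributes at most $\beta/4$.
\item Where $\rho\ge Q^{-9}$, the probability over the stored shifts that $h_j(a+Z)=1$ is at most $e^{-Q}$. By Markov's inequality and $\beta\ge Q^{-2}$, this region contributes at most $\beta/4$ for all targets, except with probability $4Q^4e^{-Q}\le Q^{-3}$.
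\end{itemize}
This proves \eqref{eq:half}. Each level fails with probability at most $3Q^{-3}$.
\end{proof}

\subsection{Recovering the Probes}

\begin{lemma}
\label{lem:refine}
With probability at least $1-(3n+1)Q^{-3}$, the set $W'$ produced by \textsc{Refine}$(W)$ satisfies \eqref{eq:inv} with $R/2$ in place of $R$.
\end{lemma}

\begin{proof}
Condition on a test that satisfies Lemma~\ref{lem:test}. Write $x=\mu_i+z$ for an anchor, and $x'=\mu_{y'}+z'$ and $x''=\mu_0+z''$ for a pair. Call the anchor \emph{good} if, given $x$,
\[
\PP(\text{the pair is kept})\ge\frac1{2Q},
\qquad
\PP(\text{the pair is kept and }\mu_i-\mu_{y'}\text{ is a target})\le\frac4{Q^2}.
\]
Averaged over anchors of class $i$, a pair with $y'=i$ is dropped with probability at most $Q^{-2}+\theta$. The second probability above has average at most $Q^{-2}$. By Markov's inequality, an anchor of class $i$ is good with probability at least $1/2$. So every class has a good anchor, except with probability $Qe^{-Q/2}$.

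We also assume the following for all anchors. Together with the previous event, this fails with probability at most $Q^{-3}$.
\begin{enumerate}[(i)]
\item All the vectors $z-z'$ and $z'-z''$ are tame. This follows from \eqref{eq:tame}.
\item The empirical frequencies of the two events above are within $Q^{-2}$ of their probabilities. This is Hoeffding's inequality.
\item For every $w\in\K$, at most $N/(4Q^2)$ of the $N$ pairs have $|\ip w{z'-z''}|>1$. This follows from (F1) and Lemma~\ref{lem:norm}(a).
\end{enumerate}

Fix a good anchor of class $i$. By (ii), at least $N/(4Q)$ pairs are kept, and $\mu_i-\mu_{y'}$ is a target for at most a fraction $20/Q\le1/64$ of them. By (i), every kept pair has $|\mu_i-\mu_{y'}|_W\le2$. The probe norm of this offset is therefore at most $R$, and it is below $R/64$ unless the offset is a target. So the average of $\mu_{y'}$ over the kept pairs is within $R/32$ of $\mu_i$ in the probe norm.

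By (i), every pair has $\nk{z'-z''}\le d$. By (iii), for every $w\in\K$ the average of $\ip w{z'-z''}$ over the kept pairs is at most $1+d/Q\le2$. Hence the recorded average $\hat\mu_i$ satisfies
\[
\nk{\hat\mu_i-(\mu_i-\mu_0)}\le R/32+2\le R/16 .
\]

Now let $a=\mu_i-\mu_j$ be a nonzero offset with $|a|_{W'}\le6$. Then $\nk a$ is finite, and $\hat a=\hat\mu_i-\hat\mu_j$ satisfies $\nk{\hat a-a}\le R/8$. So $W'$ contains a vector $w$ with $\ip w{\hat a}=\nk{\hat a}$. Therefore
\[
6\ge\ip wa\ge\nk{\hat a}-R/8\ge\nk a-R/4,
\]
and $\nk a\le R/4+6\le R/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{Correctness.}
For $W=\emptyset$, the invariant \eqref{eq:inv} holds with $R=\max\{6d,R_*\}$. By Lemma~\ref{lem:refine}, each call replaces $R$ by $\max\{R/2,R_*\}$. Since $d\le2^t$, the invariant holds with $R=R_*$ after $t$ calls. These calls fail with total probability at most $t(3n+1)Q^{-3}\le Q^{-2}$.

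By Lemma~\ref{lem:norm}(c), every separated pair now has $|\mu_i-\mu_j|_W>6$. By \eqref{eq:tame}, two fresh samples have $|z-z'|_W\le1$, except with probability $\theta\le\varepsilon$. This proves (a) and (b).

Suppose that all pairs are separated. Except with probability $Qe^{-Q}+Q^4\theta$, the reference points include every class and all their pairs satisfy $|z-z'|_W\le1$. The components are then exactly the $k$ classes. A fresh point is classified correctly if its nuisance is within distance $1$ of the nuisance of every reference point. The probability that this fails has expectation at most $Q^2\theta$ over the reference points. So it exceeds $\varepsilon$ with probability at most $Q^3\theta$. This proves (c). Including Lemma~\ref{lem:norm}, the total failure probability is at most $4Q^{-2}\le\varepsilon$.

\textbf{Complexity.}
Each $\psi_j$ is stored as $t$ matrices of polynomial size and can be evaluated in polynomial time. The shifts are stored, so running a test never calls a shift sampler. One run of $T_j$ makes at most $3^n\le Q^4$ recursive calls, each with $Q^{10}$ evaluations. One draw from $\sigma_j$ needs at most $tQ^2$ runs of $T_{j+1}$. The algorithm calls \textsc{Amplify} at most $tn$ times, and all other steps are repeated $Q^{O(1)}$ times. The total number of samples and operations is $Q^{O(1)}=(d/\pi\varepsilon)^{O(1)}$. \qed

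\end{document}
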